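# On the Role of the Dimension in the Discrete Rectilinear 1-Center Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The discrete rectilinear 1-center problem with $N$ demand points and candidate sites in $\mathbb R^d$ is classically solved in about $2^dN$ steps, by matching every point with every facet of the unit ball. We show that this matching can be avoided. For real coordinates, unit weights and arbitrary addends we give two Las Vegas algorithms. The first takes $d^{O(1)}3^{d/2}N$ expected time. For any fixed $\varepsilon>0$, the second takes $O(2^{\varepsilon d}N+\gamma^d)$ expected time, where $\gamma$ depends only on $\varepsilon$. Arbitrary positive weights cost an additional factor of $\log N$. The second algorithm rests on a new randomized data structure. After $2^{O(D)}$ preprocessing, it maximizes a fixed arbitrary function plus a query linear function over a subset of $\{0,1\}^D$, exactly, in $O(2^{\varepsilon D})$ time. Both methods extend to separable convex piecewise linear costs with a fixed number of common slopes, including the rectilinear round-trip cost.

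**Keywords** Center location · Rectilinear norm · Sumsets · Randomized algorithms

## 1 Introduction

In the discrete 1-center problem we are given $n$ customers and $m$ candidate sites, and we seek a site minimizing the largest transportation cost. Let $N=m+n$. Puerto, Rodríguez-Chía and Tamir [15] studied this problem for planar piecewise quadratic costs. In $\mathbb R^d$, the case for which they obtained near-linear bounds is the rectilinear one. Following [13], they write the norm as a maximum over $2^d$ sign vectors, find the worst customer for each sign vector, and test each site against each sign vector. This gives $O(2^dN)$ time without weights and $O(2^dN\log N)$ time with weights [15, Sect. 5].

Each step builds an envelope of arbitrary data, so each seems to require all pairs consisting of a point and a sign vector. We ask whether this is so: *must every point pay for all the facets of the unit ball?* We are not aware of an earlier treatment of this question.

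The factor $2^d$ also appears in the rectilinear diameter algorithm of Gabow, Bentley and Tarjan [8], and it remains the reference bound in Williams [18]. Abboud et al. [1] use the same embedding for the 1-center. They also prove that, under the hitting set conjecture, the problem needs almost quadratic time when $d=\omega(\log N)$. Halman [9] solves the weighted problem in randomized linear time for constant $d$. In that regime his bound is better than our weighted bounds by a logarithmic factor.

Two general tools are relevant.

* Splitting each sign vector into halves turns both steps into $(\max,+)$-products with blocks of order $2^{d/2}$. The recent algorithm of Alman and Vassilevska Williams [3], with exponent 2.998 for real inputs, then yields $d^{O(1)}2^{0.999d}N$ time. We have not seen this consequence recorded, but we regard it as the bound to beat.
* Point location [11] reduces the cost per point to a polynomial in $d$. However, its known preprocessing bounds are $2^{\Omega(d^2)}$ here.

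Our results are listed in Table 1. The first lowers the base from about 2 to $\sqrt3$, for all $N$, without matrix multiplication. The second brings the base arbitrarily close to 1, at the price of an additive term that is only singly exponential.

**Table 1** Bounds for unit weights with addends, omitting factors polynomial in $d$. The last two columns are expected times. Both $q$ and $\varepsilon>0$ are fixed, and $\gamma=\gamma(q,\varepsilon)$. Positive weights add a factor of $\log N$.

| Cost | Enumeration | Theorem 3.1 | Theorem 4.2 |
|---|---|---|---|
| Rectilinear | $2^dN$ | $3^{d/2}N$ | $2^{\varepsilon d}N+\gamma^d$ |
| Rectilinear round trip | $3^dN$ | $6^{d/2}N$ | $2^{\varepsilon d}N+\gamma^d$ |
| Separable, $q$ common slopes | $q^dN$ | $(q(q+1)/2)^{d/2}N$ | $2^{\varepsilon d}N+\gamma^d$ |

Both algorithms use the fact that a linear function cannot distinguish two tuples of vectors with the same sum. Such tuples can therefore be ranked before the query is known. This cancellation is familiar from Fredman's trick [7] and from test sets in integer programming [16]. Keeping only a random fraction of the sums is in the spirit of the representation technique of Howgrave-Graham and Joux [10].

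Section 2 describes the model. Sections 3 and 4 contain the two algorithms, and Sect. 5 gives applications. We close with some questions and an Appendix stating the standard facts that we use.

## 2 The Model

Fix an integer $q\ge2$. The input consists of real slopes $\sigma_1,\dots,\sigma_q$, a set $V\subset\mathbb R^d$ of $m$ sites, and the cost functions

$$H_i(x)=s_i+w_i\sum_{l=1}^d\ \max_{1\le j\le q}(\sigma_jx_l+b_{ilj}),\qquad i=1,\dots,n. \tag{1}$$

The weights $w_i$ are positive, and the addends $s_i$ and the numbers $b_{ilj}$ are arbitrary. The goal is to minimize $U(x)=\max_iH_i(x)$ over $V$. The rectilinear distance is the case $q=2$ with slopes $\pm1$.

We use a real RAM with random sampling. The notation $O^*$ hides factors polynomial in the dimension, but no factors depending on $N$.

Let $D=qd$. Let $X\subset\{0,1\}^D$ consist of the vectors having exactly one 1 in each of $d$ blocks of length $q$. Put $u(x)=(\sigma_jx_l)_{l,j}$, $b_i=(b_{ilj})_{l,j}$ and $h(y)=\max_{p\in X}p\cdot y$. Then

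$$H_i(x)=s_i+w_i\,h(u(x)+b_i).$$

### 2.1 The Farthest Customer Problem

Given reals $r_1,\dots,r_n$, the *farthest customer problem* is to find, for every $x\in V$, an index $i(x)$ maximizing $h(u(x)+b_i)-r_i$.

**Lemma 2.1** *Suppose that the farthest customer problem can be solved with probability at least $2/3$ in worst-case time $\mathcal T\ge ND$. Then problem (1) has a Las Vegas algorithm with expected time $O(\mathcal T)$ for unit weights, and $O(\mathcal T\log N)$ for positive weights.*

*Proof* For unit weights take $r_i=-s_i$, and let $x_0$ minimize $H_{i(x)}(x)$. Compute $U(x_0)$ directly. Since $H_{i(x)}(x)\le U(x)$ for all $x$, the equality $U(x_0)=H_{i(x_0)}(x_0)$ certifies optimality. If it fails, repeat.

For general weights, choose a random remaining site $x_0$, compute $U_0=U(x_0)$, and set $r_i=(U_0-s_i)/w_i$. Discard $x_0$ and every site with $H_{i(x)}(x)\ge U_0$. A discarded site is never better than $x_0$. If the indices $i(x)$ are correct, all sites with $U(x)\ge U_0$ are discarded. Thus a round halves the number of sites with probability at least $1/3$. When no site remains, return the best of the chosen sites. □

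Define

$$G(p)=\max_i\,(p\cdot b_i-r_i),\qquad p\in X. \tag{2}$$

Once $G$ is known, with a maximizing customer for each $p$, we obtain $i(x)$ by maximizing $G(p)+p\cdot u(x)$ over $X$.

### 2.2 Heights and Queries

Consider a finite set $B\subset\mathbb Z^D$ with real *heights* $g(y)$. A *query* $v\in\mathbb R^D$ gives each point the *value*

$$F(y)=(g(y)+v\cdot y,\ y)\in\mathbb R\times\mathbb Z^D.$$

Values are added componentwise and compared lexicographically. The second component only breaks ties. A point of larger value is *better*, and a *top set* consists of the $\ell$ best points for some $\ell$.

For a tuple or set $t$, let $g(t)$ and $F(t)$ be the sums over its members. We say that $t'$ *dominates* $t$ if they have the same number of members, the same vector sum, and $g(t')\ge g(t)$. This relation does not involve $v$, and

$$t'\text{ dominates }t\quad\Longrightarrow\quad F(t')\ge F(t)\ \text{ for every query}. \tag{3}$$

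## 3 Solving the Problem with Sums of Pairs

Let $M=|X|=q^d$. Counting block by block gives $|X+X|=(q(q+1)/2)^d$. Put $K=\lceil\sqrt{|X+X|}\,\rceil$. Since $4q\le(q+1)^2$, we have

$$K\le M,\qquad M^3\le K^4. \tag{4}$$

In particular, $M\le K^2$ and $M^2\le K^3$.

### 3.1 Finding the Best Points

Fix heights $g$ on $X$. Given $v$ and $\ell$, we wish to report the $\ell$ best points $p_1,\dots,p_\ell$.

Let $L=cD^2$ for a large integer constant $c$. If $L\ge K$, then $M\le LK$ and we can sort $X$ for each query. Otherwise put $\rho=L/K$. Choose $X'\subseteq X$ and $Z'\subseteq X+X$ by including each element independently with probability $\rho$. For each $z\in Z'$, list the ordered pairs $(p,p')\in X^2$ with sum $z$, by decreasing $g(p)+g(p')$. By (3), each list is sorted by value for every query.

The pairs with a given sum can be generated block by block. Hence the expected preprocessing time is $O^*(K^2+\rho M^2)=O^*(K^2)$.

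Call the sample *good* if, for every query:

* (a) fewer than $2L$ of the $K$ best points belong to $X'$;
* (b) for every $p\in X$, some $p'$ among the $K$ best points has $p+p'\in Z'$.

For one query, (a) fails with probability at most $e^{-L/3}$, and (b) with probability at most $Me^{-L}$. The order of $X$ depends only on the position of $v$ relative to at most $M^2$ hyperplanes. There are thus $2^{O(D^2)}$ possible orders (Appendix). For large $c$ the sample is good with probability at least $0.99$.

To answer a query, let $\theta$ be the value of the $2L$-th best point of $X'$, or $-\infty$ if there is no such point. Merge the lists with a heap, scanning pairs by decreasing value. Maintain the $\ell$-th largest value $f$ among the distinct points seen so far, initially $-\infty$. Stop when the next pair has value below $f+\theta$, or when the lists are exhausted. Return the $\ell$ best points seen.

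Suppose that the sample is good. By (a), $\theta\le F(p_K)$. By (b), each of $p_1,\dots,p_\ell$ belongs to a stored pair of value at least $F(p_\ell)+\theta$. We always have $f\le F(p_\ell)$, so all such pairs are scanned. At that point $f=F(p_\ell)$, and the scan stops with the correct answer.

It remains to count these pairs. Let $K'$ be the number of points of $X$ with value at least $\theta$. Consider a pair of value at least $F(p_\ell)+\theta$ that contains none of $p_1,\dots,p_\ell$. Both its members have value below $F(p_\ell)$, so both have value at least $\theta$. The total number of pairs is therefore at most $2\ell M+K'^2$.

The variable $K'$ is bounded by the waiting time for $2L$ successes of probability $\rho$. This waiting time has mean $2K$ and variance at most $2K^2$, so $\mathbb E K'^2\le6K^2$. Since $Z'$ is independent of $X'$, the expected number of these pairs that are stored is at most $\rho(2\ell M+6K^2)$. Computing $\theta$ and initializing the heap take $O^*(K)$ expected time. We have proved the following.

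**Lemma 3.1** *After $O^*(K^2)$ expected preprocessing time, with probability at least $0.99$ all queries are answered correctly. Conditioned on a good sample, any fixed query $(v,\ell)$ takes $O^*(K+\ell M/K)$ expected time.*

### 3.2 Computing the Envelope

The computation of (2) is the transposed problem, since now it is the members of $X$ that need answers. We use random sampling as in [4]. Draw $\kappa$ customers independently and uniformly, and compute their envelope $G_0$ directly, in $O^*(\kappa M)$ time. Let

$$W_i=\{p\in X:\ p\cdot b_i-r_i>G_0(p)\}.$$

For a fixed $p$, a random customer strictly exceeds $\kappa$ independent random customers with probability at most $1/(\kappa+1)$. Hence

$$\mathbb E\sum_i|W_i|\le nM/\kappa. \tag{5}$$

The set $W_i$ is a top set for the heights $-G_0$ and the query $b_i$. By doubling $\ell$ in Lemma 3.1, we find it in $O^*(K+|W_i|M/K)$ expected time. The sets $W_i$ determine $G$ and the maximizing customers.

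Choose $\kappa=\lceil M^2/K^2\rceil$. By (4) and (5), the total expected time is $O^*(K^2+nK)$. A second structure, with heights $G$, handles the sites in $O^*(K^2+mK)$ expected time.

If $N\ge K$ these bounds are $O^*(KN)$. If $N<K$, direct evaluation already takes $O^*(KN)$ time. Aborting at a large constant times this bound gives a worst-case guarantee with success probability at least $2/3$. With Lemma 2.1 we obtain the first main result.

**Theorem 3.1** *For fixed $q$, let $K=\lceil(q(q+1)/2)^{d/2}\rceil$. The farthest customer problem can be solved with probability at least $2/3$ in $O^*(KN)$ time. Problem (1) has a Las Vegas algorithm with expected time $O^*(KN)$ for unit weights, and $O^*(KN\log N)$ for positive weights.*

## 4 Making the Base Arbitrarily Close to One

In Sects. 4.1–4.5, $X$ is an arbitrary nonempty subset of $\{0,1\}^D$ with arbitrary heights. We construct a tree of constant depth whose nodes are subsets of $X$. A query descends at random, and retains the best point with probability $2^{-\varepsilon D}$ or more.

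Fix an integer $J\ge128$. Hidden constants may depend on $J$. We assume that $D$ is large in terms of $J$, since otherwise we can scan $X$. Set

$$\alpha=2^{-D/J^6},\quad k=J^4,\quad k'=J^8,\quad \Lambda=(k'(J+1)+1)^{D/k'},\quad \Gamma=(2J+4)^{D/J}.$$

Because $J\ge128$,

$$(k+1)^{D/k}\le2^{D/(3J^3)},\qquad \Lambda\le2^{D/(2J^7)}. \tag{6}$$

We write $jC$ for the sumset $C+\dots+C$ with $j$ terms.

### 4.1 Drawing from an Unknown Top Set

Let $B'\subseteq B$, let $2^{-O(D)}\le\beta\le1$, and let $a$ be a constant. A *draw* of an $a$-tuple proceeds as follows. Choose $s$ uniformly among the powers of two in $[1,1/\beta]$. Then, $a$ times independently, sample $s$ points of $B$ with replacement and keep the best one lying in $B'$. The draw fails if there is none.

**Lemma 4.1** *Let $R$ be a top set of $B'$ with $|R|\ge\beta|B|$. Any family containing at least half of $R^a$ is hit by a draw with probability $\Omega(1/D)$.*

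*Proof* With probability $\Omega(1/D)$ we have $|B|/(2|R|)<s\le|B|/|R|$. A given $y\in R$ is kept whenever it is the only sampled point in $R$. This has probability

$$\frac s{|B|}\Big(1-\frac{|R|}{|B|}\Big)^{s-1}\ge\frac1{2e|R|}.$$

The $a$ entries are independent given $s$. □

### 4.2 Covering a Top Set by Stored Sets

The next lemma is related to the Mnets of Mustafa and Ray [12]. Our stored sets need not lie inside the top set, and this allows the family to have singly exponential size.

**Lemma 4.2** *Let $B\subseteq\{0,\dots,J+1\}^D$ be a nonempty set with heights, and let $2^{-O(D)}\le\beta\le1$. In $2^{O(D)}$ time we can store $2^{O(D)}$ subsets of $B$ that support the following randomized procedure. Given only $v$, it runs in $O^*(\Lambda^2/\beta)$ time. For every top set $B^+$ and every $B^*\subseteq B^+$ with $|B^*|\ge\beta|B|$, with probability $\Omega(1/(\Lambda D^3))$ it names a stored set $E$ such that*

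$$|E|\le2k'|B^+|,\qquad |E\cap B^*|=\Omega\big(|B^*|/(\Lambda D^2)\big).$$

*Proof* For each nonempty $t\subseteq B$ with $|t|\le k'$, choose a maximal family of pairwise disjoint subsets of $B$ that dominate $t$. Store its union $E(t)$. By maximality, $E(t)$ meets every subset that dominates $t$. If $t\subseteq B^+$, then by (3) every dominating subset meets $B^+$. Consequently

$$|E(t)|\le k'|B^+|\qquad\text{for }t\subseteq B^+. \tag{7}$$

Let $R\subseteq B^+$ be nonempty, and put $\mu=\lceil|R|/(4k'^2\Lambda)\rceil$. Call a nonempty $t\subseteq R$ with $|t|\le k'$ *useful* if it is dominated by $\mu$ pairwise disjoint subsets of $R$. Then $|E(t)\cap R|\ge\mu$. We claim that at least half of the tuples in $R^{k'}$ contain a useful set.

If $\mu=1$, every singleton is useful. Let $\mu\ge2$, and consider the $k'$-subsets of $R$ that contain no useful set. Those with a given sum cannot include a sunflower with $\mu$ petals. Indeed, the petals would have equal sizes and equal sums, so a petal of least height would be useful.

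There are at most $\Lambda^{k'}$ sums. By the sunflower lemma (Appendix), these subsets account for at most

$$(k'!)^2\big(\Lambda(\mu-1)\big)^{k'}\le|R|^{k'}/4$$

ordered tuples. Since $|R|>4k'^2$, at most one eighth of all tuples have a repeated entry. The claim follows.

The procedure first guesses a power of two $\ell\le2|B|$. With probability $\Omega(1/D)$ it satisfies $|B^+|\le\ell<2|B^+|$, which we now assume. Starting with an empty list, it performs $O(\Lambda D^2)$ iterations. In each, it draws a $k'$-tuple with parameter $\beta/2$, where $B'$ is the part of $B$ not covered by the list. For every nonempty subset $t$ of the tuple, it appends $E(t)$ if $|E(t)|\le k'\ell$. Finally it returns a uniformly random member of the list, if there is one.

Let $R=B^+\cap B'$, which is a top set of $B'$. As long as $|R|\ge|B^*|/2$, Lemma 4.1, the claim and (7) apply. They show that, with probability $\Omega(1/D)$, an iteration removes at least a $1/(4k'^2\Lambda)$ fraction of $R$. Since $|B|\le2^{O(D)}$, after $O(\Lambda D)$ such successes we have $|R|<|B^*|/2$. By Markov's inequality, $O(\Lambda D^2)$ iterations achieve this with probability at least $1/2$.

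The list then covers half of $B^*$ with $O(\Lambda D^2)$ sets, so one of them is as required. Each iteration tests $O(1/\beta)$ points against the list, which gives the time bound. □

### 4.3 Regular Sets

For a nonempty $C\subseteq X$ and $t\in C^k$, let $A_C(t)$ be the set of points occurring in tuples of $C^k$ that dominate $t$. Define

$$\psi(C)=\Big(\prod_{j=1}^J|jC|\Big)^{1/J^3}.$$

This function is monotone under inclusion, and $1\le\psi(C)\le2^{D/J}$. Call $C$ *regular* if every $A=A_C(t)$ satisfies $|A|/\psi(A)\le|C|/\psi(C)$. The use of an extremal ratio to control sumsets follows Petridis [14].

**Lemma 4.3**

1. *In $2^{O(D)}$ time, any nonempty $C\subseteq X$ can be partitioned into regular pieces $C'$ with $\sum\psi(C')\le(D+1)\psi(C)$.*
2. *If $C$ is regular and $A=A_C(t)$ has $|A|\ge2^{-D/J^3}|C|$, then $|(j+1)C|\le\Gamma|jA|$ for some $j\in\{1,\dots,J\}$.*

*Proof* Let $Q$ be the part of $C$ not yet assigned to a piece. Starting from $Q$, repeatedly replace the current set by a subset that violates its regularity. We reach a regular $C'$ with $|C'|/\psi(C')\ge|Q|/\psi(Q)$. Thus $\psi(C')\le\psi(C)|C'|/|Q|$. Remove $C'$ and repeat. The ratios $|C'|/|Q|$ sum to at most $1+\ln|C|\le D+1$.

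For part 2, regularity gives $\psi(C)/\psi(A)\le2^{D/J^3}$, that is, $\prod_{j=1}^J|jC|/|jA|\le2^D$. Hence

$$\prod_{j=1}^J\frac{|(j+1)C|}{|jA|}\le2^D\,\frac{|(J+1)C|}{|C|}\le(2J+4)^D=\Gamma^J.\qquad\square$$

### 4.4 Shrinking a Regular Set

**Lemma 4.4** *Let $C$ be regular with $|C|>1/\alpha$. In $2^{O(D)}$ time we can store $2^{O(D)}$ subsets of $C$, called its children, each of size at most $\sqrt\alpha\,|C|$. Given $v$, a randomized procedure runs in $O^*(\Lambda^2\Gamma2^{D/J})$ time and, with probability $\Omega(1/(\Lambda D^5))$, names a child containing the best point $p^*$ of $C$.*

*Proof* *Preprocessing.* For each $t\in C^k$, each $j\in\{1,\dots,J\}$ and each power of two $\lambda\le|C|$, do the following.

* Let $A=A_C(t)$ and $Y=jA$. Give $y\in Y$ the largest height of a tuple in $A^j$ with sum $y$.
* For each $z\in C+Y$, list the pairs $(p,y)\in C\times Y$ with $p+y=z$, by decreasing total height.
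* Let $B$ consist of the sums $z$ whose lists have at least $\lambda$ entries. Give $z$ the total height of the $\lambda$-th pair in its list.
* If $B$ is nonempty, apply Lemma 4.2 to it with $\beta=2^{-D/J}/((D+1)\Gamma)$.
* For each stored set $E$, let the *score* of $p\in C$ be the number of $z\in E$ whose list contains a pair $(p,y)$ at a position below $2\lambda$. The child associated with $E$ consists of $\lfloor\sqrt\alpha|C|\rfloor$ points of highest score.

*Query.* Draw $t\in C^k$ as in Sect. 4.1, with $B'=B=C$ and parameter $\alpha$. Choose $j$ and $\lambda$ uniformly. Run the procedure of Lemma 4.2 on the corresponding set $B$, and return the child associated with its output. The time bound is immediate. We analyze the success probability in four steps.

*Step 1: a large set of nearly optimal points.* Let $T$ consist of the $\lceil\alpha|C|\rceil\ge2$ best points of $C$. Put $F^*=F(p^*)$ and $\eta=F^*-\min_{p\in T}F(p)>0$.

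Let $\nu=|T|^k/(2(k+1)^D)$. Among the tuples of $T^k$ with a given sum, at most $\nu$ are dominated by at most $\nu$ tuples, because the lowest of them is dominated by all of them. There are at most $(k+1)^D$ sums. Hence at least half of the tuples $t\in T^k$ have $|A_C(t)|^k>\nu$. By Lemma 4.1 we draw such a tuple with probability $\Omega(1/D)$. Then (6) gives

$$|A|\ge\frac{\alpha|C|}{2(k+1)^{D/k}}\ge2^{-D/J^3}|C|.$$

By Lemma 4.3, with probability at least $1/J$ the chosen $j$ satisfies $|C+Y|\le\Gamma|Y|$.

Every point of $A$ lies in a $k$-tuple of value at least $k(F^*-\eta)$, whose other entries have values at most $F^*$. The point therefore has value at least $F^*-k\eta$. It follows that all values on $Y$ lie between $jF^*-jk\eta$ and $jF^*$.

*Step 2: a threshold that favors $p^*$.* Put $\tau_i=jF^*-i\eta$ and $Y_i=\{y\in Y:F(y)\ge\tau_i\}$. Then $Y_{-1}=\emptyset$ and $Y_{jk}=Y$. Let $i$ be the largest index in $\{0,\dots,jk\}$ with $|Y_{i-1}|\le\alpha|Y_i|$. By maximality,

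$$|Y_i|\ge\alpha^{jk}|Y|\ge2^{-D/J}|Y|.$$

Call $(p,y)\in C\times Y$ *high* if $F(p)+F(y)\ge F^*+\tau_i$. All pairs $(p^*,y)$ with $y\in Y_i$ are high. Conversely, a high pair has $y\in Y_i$. If moreover $y\notin Y_{i-1}$, then $F(p)>F^*-\eta$, so $p\in T$. The number of high pairs is therefore at most

$$|C||Y_{i-1}|+|T||Y_i|\le3\alpha|C||Y_i|. \tag{8}$$

*Step 3: passing to a top set of sums.* The high pairs form a prefix of each list. The pairs $(p^*,y)$ with $y\in Y_i$ lie in distinct lists, each of length at most $|C|\le2^D$. For some power of two $\lambda$, at least $|Y_i|/(D+1)$ of them have positions in $[\lambda,2\lambda)$. We choose this $\lambda$ with probability at least $1/(D+1)$. Let $B^*$ be the set of their sums.

Let $B^+$ consist of those $z\in B$ whose $\lambda$-th pair is high. By the definition of the heights on $B$, this is a top set. It contains $B^*$. Using (8) and $|B|\le\Gamma|Y|$, we get

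$$\lambda|B^+|\le3\alpha|C||Y_i|,\qquad |B^*|\ge\frac{|Y_i|}{D+1}\ge\beta|B|.$$

*Step 4: the child.* With probability $\Omega(1/(\Lambda D^3))$, Lemma 4.2 returns a set $E$ satisfying its two inequalities. The scores then sum to at most $2\lambda|E|\le12k'\alpha|C||Y_i|$. The score of $p^*$ is at least $|E\cap B^*|=\Omega(|Y_i|/(\Lambda D^3))$.

Hence only $O(\Lambda D^3\alpha|C|)$ points score as high as $p^*$. By (6), $\Lambda\le\alpha^{-1/(2J)}$, so this number is at most $\sqrt\alpha|C|$ for large $D$. The child thus contains $p^*$. Multiplying the probabilities completes the proof. □

### 4.5 The Search Tree

The root is $X$. Each node is partitioned into regular pieces by Lemma 4.3. A piece with at most $1/\alpha$ points is a leaf. Every other piece has the children supplied by Lemma 4.4.

Each level shrinks the sets by a factor of $\sqrt\alpha$, so there are at most $2J^6+1$ levels. The work at a node is polynomial in $(J+2)^{k'D}$. The entire tree is therefore built in $2^{O(J^{15}D)}$ time, with an absolute constant in the exponent.

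At a node $C$, a *descent* chooses a piece $C'$ with probability proportional to $\psi(C')$. It scans $C'$ if it is a leaf, and otherwise continues to the child named by Lemma 4.4. If that procedure fails, the descent returns an arbitrary point of $X$. (Rounding $\psi$ to powers of two for this choice affects only constants.)

Suppose that $C$ contains the best point of $X$ and that at most $r$ levels remain. We claim that the descent finds this point with probability at least $\pi^r/\psi(C)$, where $\pi=\Omega(1/(\Lambda D^6))$.

The correct piece is chosen with probability at least $\psi(C')/((D+1)\psi(C))$. For a leaf this proves the claim. Otherwise a correct child $C''$ is chosen with probability $\Omega(1/(\Lambda D^5))$. Since $\psi(C'')\le\psi(C')$, the claim follows by induction.

By (6), a descent from the root succeeds with probability

$$P\ge2^{-3D/J}D^{-O(1)}.$$

It takes $O^*(\Gamma2^{2D/J})$ time.

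A descent uses $v$ only to compare two points of one stored set. There are $2^{O(D)}$ possible comparisons, so the queries fall into $2^{O(D^2)}$ classes with identical behavior. As in Adleman's argument [2], we fix the random numbers for $O(D^2/P)$ descents during preprocessing. With probability at least $0.99$, every class succeeds in at least one of them.

A query runs all these descents and returns the best point found. This takes $O^*(\Gamma2^{5D/J})=O^*((64J+128)^{D/J})$ time. Choose $J$ with $\log_2(64J+128)/J<\varepsilon$. We have established the following.

**Theorem 4.1** *Fix $\varepsilon>0$. Any $X\subseteq\{0,1\}^D$, with any function $g:X\to\mathbb R$, can be preprocessed by a randomized algorithm in $O(2^{cD})$ time, where $c$ is polynomial in $1/\varepsilon$. With probability at least $0.99$, the resulting structure returns a maximizer of $g(p)+v\cdot p$ over $X$ for every $v\in\mathbb R^D$. Each query takes $O(2^{\varepsilon D})$ time.*

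### 4.6 Returning to the Center Problem

Let $X$ again be the set of Sect. 2, and follow Sect. 3.2 with $\kappa=M^2$. One query to Theorem 4.1, with heights $-G_0$ and $v=b_i$, decides whether $W_i$ is empty. If it is not, we scan $X$ and update the envelope. By (5), the expected number of scans is at most $n/M$, so they take $O(nD)$ expected time in total.

A second structure, with heights $G$, handles the sites. We impose a time cutoff as before, apply Lemma 2.1, and rescale $\varepsilon$ to absorb $q$ and the polynomial factors.

**Theorem 4.2** *For fixed $q$ and $\varepsilon>0$ there is a constant $\gamma$ such that the farthest customer problem can be solved with probability at least $2/3$ in $O(2^{\varepsilon d}N+\gamma^d)$ time. Problem (1) has a Las Vegas algorithm with this expected time for unit weights, and with an additional factor of $\log N$ for positive weights.*

## 5 Applications

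### 5.1 Rectilinear Centers, Farthest Neighbors and Diameter

Take $q=2$ and $|x_l-a|=\max\{x_l-a,\ a-x_l\}$. When $r_i=0$ and the sites coincide with the demand points, the farthest customer problem gives a farthest neighbor of every point.

**Proposition 5.1** *The discrete rectilinear 1-center problem with unit weights and addends can be solved in $O^*(3^{d/2}N)$ expected time. For fixed $\varepsilon>0$ it can also be solved in $O(2^{\varepsilon d}N+\gamma^d)$ expected time. The same bounds hold for the rectilinear diameter and all farthest neighbors of $N$ real points, with success probability at least $2/3$.*

### 5.2 Round Trips and Uncertain Demand

In the round-trip model of [15, 17], the server visits a customer and a prescribed depot and then returns. Let $a$ and $a'$ be their $l$-th coordinates. Apart from a constant, this coordinate contributes

$$|x_l-a|+|x_l-a'|=\max\{2x_l-a-a',\ |a-a'|,\ a+a'-2x_l\}.$$

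This is (1) with $q=3$.

Next suppose that each customer appears at one of $r$ equally likely locations, and that its cost is the expected rectilinear distance. This is a finite analog of Foul's model [6]. Each coordinate contributes a convex piecewise linear function with slopes among $-1+2j/r$, for $0\le j\le r$. Hence $q=r+1$.

**Proposition 5.2** *With positive weights, the discrete rectilinear round-trip problem can be solved in $O^*(6^{d/2}N\log N)$ expected time. For fixed $r$, the problem with uncertain demand can be solved in $O^*(((r+1)(r+2)/2)^{d/2}N\log N)$ expected time. Theorem 4.2 applies to both.*

### 5.3 Exact Nearest Neighbors

For $g(p)=-\|p\|_2^2$ and $v=2x$, the maximizer in Theorem 4.1 is a Euclidean nearest neighbor of $x$. Binary queries could be tabulated in advance, but real queries cannot.

**Proposition 5.3** *Fix $c,\varepsilon>0$. A set of $n$ points in $\{0,1\}^D$, with $D\le c\log n$, can be preprocessed in randomized polynomial time so that, with probability at least $0.99$, an exact Euclidean nearest neighbor of every real query point is found in $O(n^\varepsilon)$ time.*

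## 6 Final Comments and Questions

The additive term in Theorem 4.2 is unlikely to be removable. A bound of $O(2^{\varepsilon d}N)$ for every $\varepsilon>0$ would be subquadratic for $d=c\log N$ and every constant $c$. By [1, Theorem 3.1], this would refute the randomized form of the hitting set conjecture.

Under that conjecture, the infimum of the bases $b$ that admit an $O^*(b^dN)$ algorithm for the unweighted rectilinear problem is therefore greater than 1. By Theorem 3.1 it is at most $\sqrt3$. We do not know its value.

The constants in Sect. 4 are very large, and that construction is of theoretical interest only. We leave open whether the two algorithms can be made deterministic. Foul's original model, with uniformly distributed demand, has a continuum of slopes and is not covered by our results.

## Appendix

We use three standard facts.

**Arrangements.** An arrangement of $s$ hyperplanes in $\mathbb R^D$ has at most $\sum_{i=0}^D2^i\binom si\le(2s+1)^D$ faces of all dimensions.

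**Chernoff's bound.** A binomial variable with mean $L$ is at least $2L$ with probability at most $e^{-L/3}$.

**The sunflower lemma** [5]. A sunflower with $\mu\ge2$ petals is a family of $\mu$ distinct sets whose pairwise intersections all equal one set, the core. The petals are the sets with the core removed. Every family of more than $k!(\mu-1)^k$ sets of size $k$ contains such a sunflower.
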